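# How Good Can the Guess in Optimistic-AMSGrad Be? The Exact Prediction Error of the Momentum-Free Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic-AMSGrad relies on a guess $m_t$ of the next gradient $g_t$, but the guess itself moves the point at which $g_t$ is evaluated. This paper asks how accurate such a guess can be. We consider the unconstrained update with no momentum, a fixed effective step size $\eta$ and exact gradients, on $L$-smooth strongly convex functions with Lipschitz Hessian. For every $\eta$, we determine the smallest relative error $\|g_t-m_t\|/\|g_t\|$ that deterministic predictors can guarantee after a burn-in independent of the dimension. With one gradient per round and condition number at least $4$, the error can be made arbitrarily small if and only if $\eta L\le 8$. With two gradients per round and condition number at least $9$, the threshold is $27$. With one gradient per round and large condition numbers, any fixed error bound below $1/2$ rules out acceleration, while errors approaching $1/2$ allow asymptotic rates arbitrarily close to the optimal one.

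## 1 Introduction

Optimistic online learning (Chiang et al. (2012); Rakhlin & Sridharan (2013)) turns a good guess of the next gradient into a small regret. Optimistic-AMSGrad (Wang et al. (2019)) brings this idea to the training of neural nets. Its regret bound has $g_t-m_t$ where the bound for AMSGrad has $g_t$, and it obtains $m_t$ by extrapolating the past iterates. Its authors leave the design of better predictors as future work.

In optimization, however, the gradients are not an external sequence. The guess determines the next iterate, and the iterate determines the gradient that was being guessed. So we ask: *for a given step size, how close to the truth can any guess be?*

Known predictors obtain a small error by using a small step size or more gradients. The guess $m_t=g_{t-1}$ has a relative error of order $\eta L$ for small steps. Fixed-point iteration reaches error $\sigma$ when $\eta L<1$, using on the order of $\log(1/\sigma)$ gradients per round (Nemirovski (2004); Cevher et al. (2023)).

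In this paper, we answer the question for the momentum-free update with a fixed effective step size and exact gradients. The objective is smooth and strongly convex with a Lipschitz Hessian, and the predictor is deterministic and is allowed a burn-in. We give a formula for the best possible error at every step size and every gradient budget. It shows that one gradient per round suffices for arbitrarily small error up to $\eta=8/L$, which is four times the stability limit of gradient descent. If the condition number is at least $4$, no predictor can do this with a larger step. The formula also shows that, on ill-conditioned problems, guesses that are uniformly too good prevent acceleration. Finally, on convex quadratics, we show that fixing the extrapolation weights in advance lowers the threshold for vanishing error to $3/L$.

## 2 Preliminaries

We work in the real Hilbert space $\ell^2$, so that no guarantee can depend on the dimension. Our predictors use only linear combinations and inner products, and their guarantees hold unchanged in every $\mathbb R^d$.

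### 2.1 A brief review of Optimistic-AMSGrad

We follow the version of Wang et al. (2019) submitted to ICLR 2020, and write $u_t$ for its auxiliary variable $w_{t-1/2}$. With $\beta_1=0$, no constraint and a fixed effective step size $\eta$, the update is
$$
w_t=u_t-\eta m_t,\qquad g_t=\nabla f(w_t),\qquad u_{t+1}=u_t-\eta g_t,\qquad u_1=0. \tag{1}
$$
We will often use the identity
$$
\eta(g_t-m_t)=w_t-u_{t+1}. \tag{2}
$$
A perfect guess therefore gives the proximal point method, $u_{t+1}=u_t-\eta\nabla f(u_{t+1})$.

The full algorithm divides its steps by $\sqrt{\hat v_t}$. Here $\hat v_t$ is the running maximum of a moving average of $(g_t-m_t)^2$, initialized at $\epsilon\mathbf 1$. If $\|g_t-m_t\|^2\le\epsilon$ for all $t$, then $\hat v_t$ never changes, and the algorithm with $\beta_1=0$ and step size $\eta\sqrt\epsilon$ is exactly (1). The predictor of Section 4 has uniformly bounded errors, so this applies to it when $\epsilon$ is large. Our lower bounds concern (1) only.

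### 2.2 Predictors and their accuracy

Fix $0<\mu<L$, $M\ge0$ and $D>0$. Let $\mathcal F$ be the class of twice differentiable functions with $\mu I\preceq\nabla^2f\preceq LI$, an $M$-Lipschitz Hessian, and a minimizer $w^*$ satisfying $\|w^*\|\le D$. Their gradients are linear up to a second-order term, which is the model behind the extrapolation method of Scieur et al. (2016). We write
$$
h=\eta L,\qquad h_0=\eta\mu,\qquad \kappa=L/\mu .
$$

A **$q$-call predictor** is a deterministic rule that, in each round, evaluates $\nabla f$ at up to $q-1$ points of its choice and then outputs $m_t$. It may use $\eta,\mu,L,M,D$ and all gradients seen so far. A predictor that only combines past gradients has $q=1$. The procedure of Wang et al. (2019) evaluates the gradient at an extrapolated point, so it has $q=2$.

A predictor is **$\sigma$-accurate** if there is a $T$ such that
$$
\|g_t-m_t\|\le\sigma\|g_t\|\qquad\text{for all }t\ge T\text{ and all }f\in\mathcal F .
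$$
From round $T$ on, each term $\|g_t-m_t\|^2$ of the optimistic regret bound is then at most $\sigma^2\|g_t\|^2$. We let $E_q(\eta)$ be the infimum of those $\sigma$ for which a $\sigma$-accurate $q$-call predictor exists.

## 3 The best possible guess

For $0<a\le b$ and $0\le r<1$, define
$$
\rho(a,b)=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad
\varphi(r;a,b)=\min\Big\{\frac r{1-r}-\frac1a,\ \ \frac r{1+r}+\frac1b\Big\}.
$$
Suppose that the spectrum of $\eta\nabla^2f$ lies in $[a,b]$. We will see that a relative error of at most $\varphi(r;a,b)$ forces $\|u_t-w^*\|$ to contract by the factor $r$. On the other hand, no method with $q$ gradients per round can guarantee a factor below $\rho(a,b)^q$. Our main result says that this is the only obstruction to prediction.

### 3.1 Theoretical analysis of the prediction error

The proof of the theorem is in Appendix B, and the corollaries are proved in Appendix C.

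**Theorem 1.** *For every $\eta>0$ and every integer $q\ge1$,*
$$
E_q(\eta)=\max\Big\{0,\ \max_{\eta\mu\le a\le b\le\eta L}\varphi\big(\rho(a,b)^q;a,b\big)\Big\}. \tag{3}
$$
*The lower bound already holds on quadratics. Every $\sigma>E_q(\eta)$ is achieved by a predictor that stores a number of vectors independent of the round and of the dimension.*

To make (3) explicit, let $H(k)=2k(k^2+1)/(k-1)^2$ and
$$
e(h)=\begin{cases}
0, & h\le 8,\\[2pt]
\dfrac{h-8}{16}, & 8\le h\le 8+4\sqrt3,\\[6pt]
\dfrac{k^2-1}{2(k^2+1)}, & h=H(k)\text{ with }k\ge 2+\sqrt3 .
\end{cases}
$$
The function $e$ is continuous, and on $[8,\infty)$ it increases strictly from $0$ towards $1/2$.

**Corollary 1.**

*(i) If $\kappa\ge4$, then $E_1(\eta)=0$ if and only if $\eta L\le8$.*

*(ii) If $\kappa\ge9$, then $E_2(\eta)=0$ if and only if $\eta L\le27$.*

*(iii) We always have $E_1(\eta)\le e(\eta L)$, with equality when $\sqrt\kappa\ge\eta L/2$.*

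We can now compare the quality of the guess with the speed of convergence.

**Corollary 2.** *Let $q=1$.*

*(i) Fix $0\le\sigma<1/2$ and let $h_\sigma=\max\{h:e(h)\le\sigma\}$, which equals $8+16\sigma$ for $\sigma\le\sqrt3/4$. There is a $\kappa_\sigma$ such that, for $\kappa\ge\kappa_\sigma$, a $\sigma$-accurate predictor can exist only if $\eta L\le h_\sigma$. For each such predictor there is a quadratic in $\mathcal F$ on which*
$$
\|u_{t+1}-w^*\|\ge(1-2h_\sigma/\kappa)\,\|u_t-w^*\|>0\qquad\text{for all large }t .
$$

*(ii) Let $\sqrt\kappa\ge2+\sqrt3$ and $\eta L=H(\sqrt\kappa)$. Then $E_1(\eta)=\frac{\kappa-1}{2(\kappa+1)}$. For every $r$ with $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<r<1$, there are $\sigma<1/2$ and a $\sigma$-accurate predictor such that, on all of $\mathcal F$,*
$$
\|u_{t+1}-w^*\|\le r\,\|u_t-w^*\|\qquad\text{for all large }t .
$$

Thus the update (1) can approach the optimal accelerated rate with guesses whose relative error is less than $1/2$. Any fixed error bound below $1/2$ limits the asymptotic gain over gradient descent to a constant factor.

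## 4 Predicting $m_t$

We now describe the predictor behind Theorem 1. Write $F=\eta\nabla f$ and $S=\eta\nabla^2f(w^*)$. The predictor can play any point $w_t$ by announcing $m_t=(u_t-w_t)/\eta$, so we describe it through its points.

**Carriers.** Suppose for a moment that $f$ is quadratic and $Sy=sy$. Consider a trajectory with $u_t-w^*=c_tSy$ and $w_t-w^*=(c_t-c_{t+1})y$. By (2), it satisfies $g_t-m_t=\xi g_t$ when
$$
c_{t+1}=\lambda(s,\xi)\,c_t,\qquad \lambda(s,\xi):=\frac{1-\xi s}{1+s-\xi s}.
$$
For a given $\sigma<1/2$, put $r(s)=\max_{\xi=\pm\sigma}|\lambda(s,\xi)|$.

A *carrier* is an approximate version of this trajectory. Carrier $i$ consists of a number $s_i\in[h_0,h]$, a unit vector $y_i$ with $Sy_i\approx s_iy_i$, an estimate $\tilde y_i$ of $Sy_i$, and an amplitude $c^i_t$. We choose $\xi_i=\pm\sigma$ to attain $r(s_i)$ and set
$$
c^i_{t+1}=\lambda(s_i,\xi_i)\,c^i_t,\qquad d^i_t=c^i_t-c^i_{t+1}.
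$$

The predictor keeps $u_t$ close to an extrapolated limit $\hat w$ plus a few carriers. The carriers dominate the gradient and make it predictable. Meanwhile, tiny perturbations of the query points run a Krylov method that improves $\hat w$. Either $\hat w$ converges fast enough to remain negligible beside the carriers, or the Krylov method finds a slower carrier, which is then added.

**Certificates.** The predictor works in blocks of $B$ rounds, that is, $N=qB$ gradient calls. Let $\gamma,\iota>0$ be parameters. A *certificate* is a tuple $(a,b,\pi_1,\pi_2,p)$, where $h_0\le a\le b\le h$ and $\pi_1,\pi_2,p$ are real polynomials of degree at most $N-3$ with $p(0)=1$ and $p'(0)=-B$. Its *margin* at a vector $z$ is the smallest of the three numbers
$$
\begin{gathered}
(\rho(a,b)^q+\gamma)^B\|z\|-\|p(S)z\|,\\
\iota\|\pi_1(S)z\|-\|(S-a)\pi_1(S)z\|,\qquad
\iota\|\pi_2(S)z\|-\|(S-b)\pi_2(S)z\| .
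\end{gathered}\tag{4}
$$
Given estimates $\tilde z_l$ of $S^lz$ and a polynomial $P(s)=\sum_lP_ls^l$, write $[P]=\sum_lP_l\tilde z_l$. The *estimated margin* is obtained by replacing each vector $P(S)z$ in (4), including $z$ itself, with $[P]$.

Algorithm 1 uses a fixed finite list $\mathcal L$ of certificates and the thresholds $\delta_j=\delta^{3^{-j}}$, where $\delta\in(0,1)$ is small. Appendix B chooses these parameters and gives the initialization.

> **Algorithm 1** (one block, rounds $t_0,\dots,t_0+B-1$, with carriers $1,\dots,j$)
>
> 1. Set $\hat w=u_{t_0}-\sum_ic^i_{t_0}\tilde y_i$ and $c=|c^j_{t_0}|$.
> 2. Make call $n\in\{1,\dots,N\}$, which belongs to some round $t$, at the point $\hat w+o_n+\sum_id^i_ty_i$. The offsets $o_n$ are defined below. If $q\mid n$, this point is played as $w_t$. Let $R_n$ be the value of $F$ there minus $\sum_id^i_t\tilde y_i$.
> 3. Use $o_1=0$ and set $\tilde z_0=R_1$. For $2\le n\le N-1$, use $o_n=\tilde z_{n-2}$ and set $\tilde z_{n-1}=R_n-R_1$.
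> 4. Before call $N$, select the certificate in $\mathcal L$ with the largest estimated margin. Let $(s_+,\pi)$ be whichever of $(a,\pi_1)$ and $(b,\pi_2)$ gives the larger $r(s_+)$.
> 5. If $\|\tilde z_0\|\ge\delta_j^{1/2}c$ and $r(s_+)>r(s_j)+\gamma$, set
> $$y_+=\frac{[\pi]}{\|[\pi]\|},\qquad \tilde y_+=\frac{[s\pi]}{\|[\pi]\|},\qquad c_+=\iota\max_{i\le j}|c^i_{t_0+B}|.$$
> These form carrier $j+1$, which starts the next block with amplitude $c_+$. Otherwise set $c_+=0$.
> 6. Write $p(s)=1-Bs-s^2\bar p(s)$, and use $o_N=[\bar p]-\sum_{n<N,\ q\mid n}o_n-c_+y_+$.

**Remark.** Wang et al. (2019) use the gradient at the extrapolated limit as the guess. With a fixed window and a fixed positive regularizer, the relative error of that guess cannot tend to zero on a one-dimensional quadratic while the gradients stay nonzero. If it did, then $g_{t+1}/g_t\to1/(1+S)$, so the iterates would converge and the extrapolation weights would become uniform. Then $m_t/g_t$ would tend to an average of positive powers of $1+S$, which exceeds $1$. Algorithm 1 uses the extrapolated limit only as a centre for the trajectory.

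## 5 Fixed weights and rough Hessians

Algorithm 1 adapts to the objective and uses the regularity of the Hessian. Both features matter. The proofs for this section are in Appendix D.

**Fixed weights.** Call a predictor *scheduled* if $m_t=\sum_{s<t}c_{t,s}g_s$ with weights that do not depend on $f$.

**Theorem 2.**

*(i) Let $\eta L<3$. There are a scheduled predictor and constants $C$, $T$ and $\chi<1$, all depending only on $\eta L$, with the following property. On every convex $L$-smooth quadratic with a minimizer $w^*$, and for all $t\ge T$,*
$$
\|g_t-m_t\|\le C\chi^t\|g_t\|,\qquad \|u_t-u^{\rm prox}_t\|\le C\chi^t\|u^{\rm prox}_t-w^*\| .
$$
*Here $u^{\rm prox}_t$ is the exact proximal point sequence started at $u_1$.*

*(ii) If $\eta L>3+4\eta\mu$, no scheduled predictor has a relative error that tends to zero uniformly over the quadratics in $\mathcal F$.*

On convex quadratics, the threshold for scheduled predictors is therefore $3/L$. We do not decide the endpoint $\eta L=3$.

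**Rough Hessians.** Let $\mathcal F_\infty$ be the union of the classes $\mathcal F$ over all $M$.

**Proposition 1.** *For every $\eta>0$ there is a $\sigma>0$ such that no $1$-call predictor is $\sigma$-accurate on $\mathcal F_\infty$.*

**Comparisons with related works.** Appendix A discusses the closest earlier results and the sources of our tools.

## 6 Conclusion

We determined how well the momentum-free update of Optimistic-AMSGrad, with a fixed effective step size, can predict its own gradients on smooth strongly convex functions with Lipschitz Hessian. The only obstruction is that a better guess would force faster convergence than any first-order method allows. Our guarantees need exact gradients and a burn-in, and they do not compare total regret. Momentum, a changing preconditioner and mini-batch noise remain open.

## A Comparison to related works

### A.1 Comparison to approximations of the proximal point method

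The guess $m_t=g_{t-1}$ goes back to Popov (1980), and Mokhtari et al. (2020) analyze it as an approximation of the proximal point method for small steps. Nemirovski (2004) and Cevher et al. (2023) approximate each proximal step by fixed-point iteration. These methods apply to monotone operators and need no burn-in. On our smaller class, Theorem 1 replaces their growing number of calls by one call, extends the range $\eta L<1$ to $\eta L\le8$, and supplies a matching lower bound.

For (1), the error criterion of Solodov & Svaiter (1999) reads $\|g_t-m_t\|\le\sigma\|m_t\|$. Each of their criterion and ours implies the other with tolerance $\sigma/(1-\sigma)$. Hence $8$ and $27$ are also the thresholds for eventually meeting their criterion with arbitrarily small tolerance. It is known from this literature that relative errors preserve linear convergence. Lemma 1 is a version of that fact with the constants we need.

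### A.2 Other works that reuse past gradients

Jiang et al. (2023) learn a Hessian approximation inside a proximal extragradient method, with superlinear guarantees that depend on the dimension. In implicit time stepping, Fischer (1998) builds initial guesses from earlier solutions, and Botchev et al. (1999) fix the number of Krylov iterations and adjust the step for stability. Daskalakis et al. (2021) and Dagan et al. (2026) exploit the smoothness in time of optimistic dynamics with small steps in games. To our knowledge, the best prediction error over all predictors had not been determined.

### A.3 Sources of the tools

Lemma 2 is the classical lower bound, with the tridiagonal quadratic of Nesterov (2004) and the resisting oracle of Nemirovski (1992). Lemma 3 uses standard Lanczos and Chebyshev estimates. The constant in Theorem 2 comes from the theory of incomplete polynomials (Lorentz (1977); Saff & Varga (1978)), and the interpolation argument follows the method of Pritsker & Varga (1998). The new ingredients are the predictor that matches the lower bound and the link between scheduled guesses and incomplete polynomials.

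## B Proof of Theorem 1

Let $E$ denote the right-hand side of (3).

### B.1 The lower bound

**Lemma 1.** *Suppose that $aI\preceq\eta\nabla^2f\preceq bI$ and $\|g_t-m_t\|\le\sigma\|g_t\|$, where $0\le\sigma\le\varphi(r;a,b)$. Then $\|u_{t+1}-w^*\|\le r\|u_t-w^*\|$.*

*Proof.* Put $G=\eta g_t$ and $x'=u_{t+1}-w^*$, so that $u_t-w^*=x'+G$. Averaging the Hessian along a segment gives $G=\bar S(w_t-w^*)$ with $aI\preceq\bar S\preceq bI$. By (2),
$$
x'=\bar S^{-1}G-\eta(g_t-m_t).
$$
Let $\tau=r^2/(1-r^2)$ and $R=r/(1-r^2)$. Then $R+\tau=r/(1-r)$ and $R-\tau=r/(1+r)$. The assumption on $\sigma$ therefore gives $\|\bar S^{-1}-\tau I\|\le R-\sigma$, and so $\|x'-\tau G\|\le R\|G\|$. The claim follows from the identity
$$
\|x'\|^2-r^2\|x'+G\|^2=(1-r^2)\big(\|x'-\tau G\|^2-R^2\|G\|^2\big).\qquad\square
$$

**Lemma 2.** *Let $h_0\le a<b\le h$ and $\rho=\rho(a,b)$. For every $q$-call predictor there is a quadratic $f\in\mathcal F$ with $aI\preceq\eta\nabla^2f\preceq bI$ such that, for all $t$, we have $w_t\ne w^*$ and $\|u_{t+1}-w^*\|\ge D\rho^{qt}$.*

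*Proof.* We may assume that each round has exactly $q$ calls. Given an orthonormal sequence $v_1,v_2,\dots$, set $v_0=0$ and
$$
Sv_l=\tfrac{a+b}2v_l-\tfrac{b-a}4(v_{l-1}+v_{l+1}),\qquad w^*=D\sqrt{1-\rho^2}\sum_{l\ge1}\rho^{l-1}v_l .
$$
Let $S=aI$ on the orthogonal complement of the sequence, and let $f(w)=\frac1{2\eta}\langle w-w^*,S(w-w^*)\rangle$. Then $aI\preceq S\preceq bI$ and $\|w^*\|=D$. Since $\rho+1/\rho=2(a+b)/(b-a)$, the vector $Sw^*$ is a fixed multiple of $v_1$.

We choose the sequence while the predictor runs. Once the $n$-th query point $x_n$ is announced, we choose $v_n$ orthogonal to $x_1,\dots,x_n$ and $v_1,\dots,v_{n-1}$. The answer $Sx_n-Sw^*$ is then determined by $x_n,v_1,\dots,v_n$ and lies in their span, so the construction is consistent. Both $w_t$ and $u_{t+1}$ are orthogonal to all $v_l$ with $l>qt$. The component of $w^*$ along these vectors has norm $D\rho^{qt}$. $\square$

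Suppose that a predictor is $\sigma$-accurate with $0\le\sigma<E$. Take $a,b$ attaining (3). Then $a<b$, because $\varphi(0;a,a)<0$. By continuity, $\sigma\le\varphi(r;a,b)$ for some $r<\rho(a,b)^q$. On the quadratic of Lemma 2, Lemma 1 gives $\|u_t-w^*\|=O(r^t)$, which contradicts Lemma 2. Hence $E_q(\eta)\ge E$.

### B.2 A finite list of certificates

**Lemma 3.** *For all $\gamma,\iota>0$ there are $B$, a finite list $\mathcal L$ of certificates and $\vartheta>0$ with the following property. For every self-adjoint $S$ with $h_0I\preceq S\preceq hI$ and every $z$, some certificate in $\mathcal L$ has margin at least $\vartheta\|z\|$.*

*Proof.* We may take $\|z\|=1$. We first find a $B$ for which a certificate with positive margin always exists.

Let $S_n$ be the compression of $S$ to $K_n=\operatorname{span}(z,Sz,\dots,S^{n-1}z)$, and let $a_n\le b_n$ be its extreme eigenvalues. The intervals $[a_n,b_n]$ increase with $n$ and lie in $[h_0,h]$. Fix an integer $n_0>h^2/\iota^2$, and let $B\ge n_0+4$. By the pigeonhole principle, some $n\in\{N-1-n_0,\dots,N-2\}$ satisfies
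$$
(a_n-a_{n+1})+(b_{n+1}-b_n)\le h/n_0 .
$$
Set $a=a_n$, $b=b_n$ and $\rho=\rho(a,b)$.

Let $y=\pi_1(S)z$, with $\deg\pi_1\le n-1$, be a unit eigenvector of $S_n$ for $a$. The operator $W=S_{n+1}-a_{n+1}$ satisfies $0\preceq W\preceq hI$ and $Wy=(S-a_{n+1})y$. Since $a=\langle y,Sy\rangle$,
$$
\|(S-a)y\|^2\le\|Wy\|^2\le h\langle y,Wy\rangle=h(a_n-a_{n+1})<\iota^2 .
$$
The same argument with $b_{n+1}-S_{n+1}$ gives $\pi_2$.

Let $\Theta$ be the Chebyshev polynomial of degree $n-2$ for $[a,b]$, normalized by $\Theta(0)=1$. If $a=b$, take $\Theta(s)=(1-s/a)^{n-2}$. Then $|\Theta|\le2\rho^{n-2}$ on $[a,b]$. Its zeros lie in $[a,b]$, so $|\Theta'(0)|\le N/h_0$. The polynomial
$$
p(s)=\big(1-(B+\Theta'(0))s\big)\Theta(s)
$$
has $p(0)=1$, $p'(0)=-B$ and degree at most $n-1$. Thus $p(S)z=p(S_n)z$. Using $n-2\ge q(B-n_0-3)$ and $\rho^q\le(\rho^q+\gamma)/(1+\gamma)$, we get
$$
\|p(S)z\|\le\frac{2(1+hB+hN/h_0)}{\gamma^{n_0+3}(1+\gamma)^{B-n_0-3}}\,(\rho^q+\gamma)^B .
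$$
We fix $B$ so large that the fraction is less than $1$. This choice does not depend on $S$ or $z$, and it makes all three numbers in (4) positive.

The margin of a fixed certificate is a weakly continuous function of the spectral measure of $z$, because $\|P(S)z\|^2$ is the integral of $P^2$ against that measure. Every probability measure on $[h_0,h]$ is such a spectral measure, and the set of these measures is weakly compact. The open sets on which individual certificates have positive margin cover it. Let $\mathcal L$ give a finite subcover. The largest margin over $\mathcal L$ is continuous and positive, so it has a positive minimum $\vartheta$. $\square$

### B.3 Choice of the parameters

With $k=\sqrt{b/a}$, we have
$$
\varphi(\rho(a,b);a,b)=\min\Big\{\frac{k-1}2-\frac{k^2}b,\ \ \frac{k-1}{2k}+\frac1b\Big\}. \tag{5}
$$
The first entry is negative if $b\le2k$, and the second is less than $1/2$ if $b>2k$. Since $\varphi$ increases with $r$, it follows that $E<1/2$.

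Given a target $\sigma_0>E$, fix $\sigma$ with $E<\sigma<\min\{\sigma_0,1/2\}$. The function $r(s)$ is continuous, and $1/(1+h)\le r(s)<1$ on $[h_0,h]$. The numbers $\lambda=\lambda(a,-\sigma)$ and $\lambda'=-\lambda(b,\sigma)$ lie in $(-1,1)$ and satisfy
$$
\frac\lambda{1-\lambda}-\frac1a=\sigma=\frac{\lambda'}{1+\lambda'}+\frac1b .
$$
As $\sigma>\varphi(\rho(a,b)^q;a,b)$, at least one of them exceeds $\rho(a,b)^q$. By compactness, there is a $\gamma>0$ with
$$
\max\{r(a),r(b)\}\ge\rho(a,b)^q+3\gamma\qquad\text{for all }h_0\le a\le b\le h. \tag{6}
$$

Each new carrier raises $r$ by more than $\gamma$. So there are never more than $J=\lceil1+1/\gamma\rceil$ carriers, and the newest one decays most slowly. By uniform continuity of $r$, there is a $\Delta>0$ such that any two carriers satisfy $|s_i-s_l|\ge\Delta$.

Next we choose $\iota\in(0,1)$ small in terms of $\sigma,\sigma_0,h_0,h,J,\Delta$, as required in B.5. Lemma 3 then gives $B,\mathcal L,\vartheta$. We choose $\delta$ last. Constants in $O(\cdot)$ may depend on the parameters of the problem and on all earlier choices, but not on $\delta$, $f$ or the block. Note that $\delta\le\delta_j\le\delta_{j+1}=\delta_j^{1/3}$, and that $\delta_{J+2}\to0$ as $\delta\to0$.

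### B.4 The invariants

Let $C_t=\max_{i\le j}|c^i_t|$. At the start $t_0$ of a block, put $x=\hat w-w^*$ and $z=Sx$. We show that, for small $\delta$, Algorithm 1 preserves the following properties.

- **(I1)** For all $i\le j$, $\ \|(S-s_i)y_i\|\le2\iota$ and $\|\tilde y_i-Sy_i\|\le\delta_j$.
- **(I2)** $0<\iota C_{t_0}\le c\le C_{t_0}\le\delta$.
- **(I3)** $\|z\|\le\delta_{j+1}c$.

Property (I2) persists because all amplitudes shrink, the newest shrinks most slowly, and a new carrier starts at $\iota$ times the largest amplitude.

The Lipschitz Hessian gives
$$
\|F(w)-S(w-w^*)\|\le\tfrac{\eta M}2\|w-w^*\|^2. \tag{7}
$$
If $o_n=O(c)$, then call $n$ is made within $O(c)$ of $w^*$. By (7), (I1) and $c\le\delta$,
$$
R_n=S(x+o_n)+O(\delta_jc). \tag{8}
$$
Induction along line 3 now gives
$$
\tilde z_l=S^lz+O(\delta_jc)\qquad(0\le l\le N-2). \tag{9}
$$
By (I3), the offsets $o_n$ for $n<N$, and also $o_N+c_+y_+$, are $O(\delta_{j+1}c)$. Since $c_+\le c$, equation (8) holds for $n=N$ as well.

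The offsets of the $B$ played points sum to $[\bar p]-c_+y_+$. The next block starts from $\hat w^+=\hat w-\sum_{q\mid n}R_n-c_+\tilde y_+$. By (8) and (9),
$$
\hat w^+-w^*=\big(I-BS-S^2\bar p(S)\big)x+c_+(Sy_+-\tilde y_+)+O(\delta_jc).
$$
Multiplying by $S$, the next value of $z$ is
$$
z^+=p(S)z+c_+S(Sy_+-\tilde y_+)+O(\delta_jc). \tag{10}
$$

*Case 1: $\|\tilde z_0\|<\delta_j^{1/2}c$.* No carrier is added. By (9) and (10), $z^+=O(\delta_j^{1/2}c)$. For small $\delta$, this gives $\|z^+\|\le\delta_{j+1}r(s_j)^Bc$, which is (I3) for the next block.

In the two remaining cases $\|\tilde z_0\|\ge\delta_j^{1/2}c$, so $\|z\|\ge\delta_j^{1/2}c/2$. Every error $O(\delta_jc)$ is then $O(\delta_j^{1/2}\|z\|)$. Since $\mathcal L$ is finite, for small $\delta$ all estimated margins are within $\vartheta\|z\|/4$ of the true ones. The selected certificate therefore has true margin at least $\vartheta\|z\|/2$.

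*Case 2: no carrier is added.* Here $\max\{r(a),r(b)\}\le r(s_j)+\gamma$, so (6) gives $\rho(a,b)^q+\gamma\le r(s_j)-\gamma$. By (4) and (10),
$$
\|z^+\|\le\big((r(s_j)-\gamma)^B+O(\delta_j^{1/2})\big)\|z\|\le r(s_j)^B\|z\| .
$$
The last step uses $r(s_j)^B-(r(s_j)-\gamma)^B\ge\gamma^B$. The block multiplies $c$ by $r(s_j)^B$, so (I3) persists.

*Case 3: a carrier is added.* The margin gives
$$
\|\pi(S)z\|\ge\frac{\vartheta}{2\iota}\|z\|,\qquad \|(S-s_+)\pi(S)z\|\le\iota\|\pi(S)z\| .
$$
By (9), we have $[\pi]\ne0$ and
$$
\|(S-s_+)y_+\|\le\iota+O(\delta_j^{1/2})\le2\iota,\qquad \|\tilde y_+-Sy_+\|=O(\delta_j^{1/2})\le\delta_{j+1}.
$$
This is (I1) for $j+1$ carriers. Since $c_+\ge\iota(1+h)^{-B}c$, equation (10) gives $\|z^+\|=O(\delta_{j+1}c_+)\le\delta_{j+2}c_+$. This is (I3) for $j+1$ carriers.

### B.5 The invariants imply accuracy

Let $t$ be a round of the block, and let $n$ be the call that is played in it. Then
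$$
w_t-w^*=\sum_id^i_ty_i+x+o_n,\qquad
u_{t+1}-w^*=\sum_ic^i_{t+1}\tilde y_i+x-\sum_{l\le n,\ q\mid l}R_l .
$$
By B.4, the vectors $x$, $o_n$ and $R_l$ are $O(\delta_{j+1}c)$, apart from the terms $-c_+y_+$ in $o_N$ and $-c_+Sy_+$ in $R_N$. Also $c\le(1+h)^BC_t$, $\ c_+\le\iota C_t$ and $|d^i_t|\le2C_t$.

Put $\alpha_i=s_id^i_t$. The definition of $\lambda$ gives $d^i_t-s_ic^i_{t+1}=\xi_i\alpha_i$. By (2), (7) and (I1), both
$$
\Big\|\eta g_t-\sum_i\alpha_iy_i\Big\|\quad\text{and}\quad\Big\|\eta(g_t-m_t)-\sum_i\xi_i\alpha_iy_i\Big\|
$$
are at most $\big((4J+1+h)\iota+O(\delta_{j+1})\big)C_t$.

Since $1-\lambda(s,\xi)=s/(1+s-\xi s)$, we have $\|\alpha\|_2\ge h_0^2C_t/(1+2h)$. The two norms above are therefore at most $\omega\|\alpha\|_2$, where
$$
\omega=\frac{(1+2h)(4J+1+h)}{h_0^2}\,\iota+O(\delta_{J+1}).
$$

The carriers are nearly orthogonal. For $i\ne l$,
$$
(s_i-s_l)\langle y_i,y_l\rangle=\langle y_i,(S-s_l)y_l\rangle-\langle(S-s_i)y_i,y_l\rangle,
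$$
so $|\langle y_i,y_l\rangle|\le4\iota/\Delta$. Their Gram matrix is thus within $4J\iota/\Delta$ of the identity in operator norm. As $|\xi_i|=\sigma$,
$$
\frac{\|g_t-m_t\|}{\|g_t\|}\le\frac{\sigma\sqrt{1+4J\iota/\Delta}+\omega}{\sqrt{1-4J\iota/\Delta}-\omega}.
$$
This is at most $\sigma_0$ if we first take $\iota$ small and then take $\delta$ small.

### B.6 Initialization

It remains to establish (I1)–(I3) with $j=1$ in a number of rounds that does not depend on $f$. No accuracy is required during these rounds. Play $w_1=0$. If $g_1=0$, then $m_t=0$ is exact forever. Otherwise, fix a small $\tau>0$ and proceed in three steps.

1. Play the iterates of gradient descent with step $1/L$. After a number of rounds determined by $\mu,L,D,\tau$, this gives a point $\bar w$ with $\|\bar w-w^*\|\le\tau^2$.

2. Let $\tilde z_0=g_1/\|g_1\|$. For $0\le l\le N-3$, play $\bar w+\tau\tilde z_l$ and set $\tilde z_{l+1}=F(\bar w+\tau\tilde z_l)/\tau$. By (7), $\tilde z_l=S^l\tilde z_0+O(\tau)$. Select the certificate with the largest estimated margin, and form $s_1,y_1,\tilde y_1$ from $(a,\pi_1)$ as in line 5. The argument of Case 3 gives (I1) for small $\tau$.

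3. Let $u^\circ=\bar w+\delta\tilde y_1$, and play $w_t=\bar w+(u_t-u^\circ)/h$. By (1), these points satisfy $w_{t+1}=w_t-g_t/L$. All earlier points are bounded uniformly over $\mathcal F$. So after a fixed number of rounds we have $\|w_t-w^*\|\le\tau^2$, and hence $\|u_t-u^\circ\|\le2h\tau^2$.

Start the first block at this $u_t$, with amplitude $\delta$. Then (I2) holds and $\|\hat w-w^*\|\le(1+2h)\tau^2$, which gives (I3) for small $\tau$.

The predictor is therefore $\sigma_0$-accurate. It stores $O(N+J)$ vectors, and all its iterates are bounded uniformly over $\mathcal F$. Since $\sigma_0>E$ was arbitrary, $E_q(\eta)\le E$. $\blacksquare$

## C Proofs of the corollaries

### C.1 Proof of Corollary 1

The second entry of $\varphi$ is always positive. So $E_q(\eta)>0$ exactly when the first entry is positive for some admissible $a,b$. Write $k=\sqrt{b/a}$. The first entry is negative at $k=1$, so let $k>1$.

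For $q=1$, the first entry is positive exactly when
$$
b>\frac{2k^2}{k-1}=8+\frac{2(k-2)^2}{k-1}.
$$
For $q=2$, it equals $(k-1)^2/(4k)-k^2/b$, and is positive exactly when
$$
b>\frac{4k^3}{(k-1)^2}=27+\frac{(k-3)^2(4k-3)}{(k-1)^2}.
$$
These inequalities require $h>8$ and $h>27$, respectively. Conversely, they then hold with $b=h$ and $k=2$ or $k=3$. This proves (i) and (ii).

For (iii), fix $b>8$, and call the two entries of (5) $\varphi_1(k)$ and $\varphi_2(k)$. The function $\varphi_1$ is concave, with maximum $(b-8)/16$ at $k=b/4$, and $\varphi_2$ is increasing. At $k=b/4$, the inequality $\varphi_1\le\varphi_2$ is equivalent to $b^2-16b+16\le0$, that is, to $b\le8+4\sqrt3$. In this range the maximum of (5) over $k\ge1$ is $(b-8)/16$.

For larger $b$, the maximum is at the unique $k>b/4$ with $\varphi_1(k)=\varphi_2(k)$. This equation reads $b=H(k)$, and the common value is $(k^2-1)/(2(k^2+1))$. The derivative $H'(k)$ has the sign of $k^3-3k^2-k-1$, which is positive for $k\ge2+\sqrt3$. Also $H(2+\sqrt3)=8+4\sqrt3$.

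So the maximum of (5) over $k\ge1$ is $e(b)$, and $e$ has the properties stated in Section 3. Its monotonicity gives $E_1(\eta)\le e(h)$. The maximizing $k$ is at most $b/2$, since $H(k)\ge2k$. For $b=h$, it is therefore admissible whenever $\sqrt\kappa\ge h/2$. $\blacksquare$

### C.2 Proof of Corollary 2

(i) Choose $k_0$ with $(k_0-1)/(2k_0)>\sigma$, and then $h_1$ with $(k_0-1)/2-k_0^2/h_1>\sigma$. Let $\kappa_\sigma=\max\{k_0^2,\ h_1^2/4,\ 4h_\sigma\}$. If $h_\sigma<h\le h_1$, Corollary 1 gives $E_1(\eta)=e(h)>\sigma$. If $h>h_1$, taking $b=h$ and $k=k_0$ in (5) gives $E_1(\eta)>\sigma$. So $\sigma$-accuracy forces $h\le h_\sigma$.

Apply Lemma 2 with $[a,b]=[h_0,2h_0]$, so that $u_t\ne w^*$ for all $t$. By (1) and (2),
$$
u_t-w^*=(I+S^{-1})\eta g_t-\eta(g_t-m_t).
$$
For large $t$, this gives $\|u_t-w^*\|\ge(1+1/b-\sigma)\|\eta g_t\|\ge\|\eta g_t\|/b$. Hence $\|u_{t+1}-w^*\|\ge(1-b)\|u_t-w^*\|$, and $b\le2h_\sigma/\kappa$.

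(ii) For $b=h$, the maximizing $k$ in C.1 is $\sqrt\kappa$, which is admissible. Therefore
$$
E_1(\eta)=\varphi(\rho(h_0,h);h_0,h)=\frac{\kappa-1}{2(\kappa+1)}.
$$
Since $\varphi$ increases strictly with $r$, we can choose $\sigma$ with $E_1(\eta)<\sigma<\min\{1/2,\varphi(r;h_0,h)\}$. Theorem 1 and Lemma 1 finish the proof. $\blacksquare$

## D Proofs for Section 5

### D.1 Proof of Theorem 2

For an interval $[A_0,A_1]\subset(0,\infty)$, let $R=1/\rho(A_0,A_1)$ and
$$
x(\zeta)=\frac{A_0+A_1}2-\frac{A_1-A_0}4\Big(\zeta+\frac1\zeta\Big),\qquad \Psi(\zeta)=\frac{\zeta^2(\zeta-R)}{R\zeta-1}.
$$
The map $x(\zeta)$ sends $|\zeta|>1$ conformally onto the complement of the interval, and $x(R)=0$. On the unit circle, $|\Psi|=1$.

**Part (i), the polynomials.** Use the interval $[1,1+h]$. As $h<3$, we have $R>3$. The Poisson kernel $P(\theta)=(R^2-1)/|R-e^{i\theta}|^2$ is then at most $(R+1)/(R-1)<2$. Let $\nu$ be the image of the probability measure $(2-P(\theta))\,d\theta/2\pi$ under $\theta\mapsto x(e^{i\theta})$.

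We have
$$
x(\zeta)-x(\zeta')=-\frac h4\,\zeta\Big(1-\frac{\zeta'}\zeta\Big)\Big(1-\frac1{\zeta\zeta'}\Big).
$$
Taking $\zeta'=e^{i\theta}$ and using the Poisson formula gives, for $|\zeta|>1$,
$$
\int\log|x(\zeta)-y|\,d\nu(y)=\log\frac{h|\zeta|}4-2\log\Big|1-\frac1{R\zeta}\Big| .
$$
Adding the formula for $\log|x(\zeta)|$ obtained from $\zeta'=R$, we get
$$
\log|x(\zeta)|+\int\log|x(\zeta)-y|\,d\nu(y)=\log|\Psi(\zeta)|+\log\frac{h^2R}{16}. \tag{11}
$$

The radial derivative of $\log|\Psi|$ at $e^{i\theta}$ is $2-P(\theta)>0$. So there are radii $1<r_1<r_2<R$ with
$$
\max_{|\zeta|=r_1}|\Psi|<\min_{|\zeta|=r_2}|\Psi| .
$$
Let $\Gamma_1$ and $\Gamma_2$ be the images of these circles. They are ellipses around $[1,1+h]$, and $0$ lies outside both.

For $n\ge1$, choose a monic polynomial $\Omega_n$ with $n+1$ zeros in $[1,1+h]$, two of them at $1$, such that the empirical distribution of the zeros tends weakly to $\nu$. Then $\frac1n\log|x^n\Omega_n(x)|$ tends to (11) uniformly on $\Gamma_1\cup\Gamma_2$. Let $p_n$, of degree at most $n$, interpolate $x^{-n}$ at these zeros, and put $Q_n=x^np_n$. Hermite's formula gives, for $x\in\Gamma_1$,
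$$
1-Q_n(x)=\frac1{2\pi i}\oint_{\Gamma_2}\frac{x^n\Omega_n(x)}{y^n\Omega_n(y)}\,\frac{dy}{y-x}.
$$
Consequently, for some $\chi<1$,
$$
Q_n=1+O(\chi^n)\ \text{ on and inside }\Gamma_1,\qquad (x-1)^2\ \text{ divides }\ Q_n-1. \tag{12}
$$
Set $p_0=1$, and note that $p_1=2-x$. For $n\ge2$, adding a sufficiently small real multiple of $(x-1)^n$ to $p_n$ preserves (12). We may therefore assume that $\deg p_n=n$ for all $n$.

**Part (i), the predictor.** By (12),
$$
G_t=\frac{p_{t-1}-p_t}{x-1},\qquad Z_t=\frac{p_{t-1}-xp_t}{(x-1)^2}
$$
are polynomials. They satisfy
$$
\deg G_t=t-1,\qquad G_t=p_t+(x-1)Z_t,\qquad (x-1)(G_t-Z_t)=p_{t-1}-G_t .
$$
Thus $G_t-Z_t$ has degree at most $t-2$, and we can write $G_t-Z_t=\sum_{s<t}c_{t,s}G_s$. These coefficients are our weights.

Let $X=I+\eta\nabla^2f$, whose spectrum lies in $[1,1+h]$. Since $\eta g_1=(X-I)(u_1-w^*)$, induction in (1) gives
$$
g_t=G_t(X)g_1,\qquad g_t-m_t=Z_t(X)g_1,\qquad u_{t+1}-w^*=p_t(X)(u_1-w^*).
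$$
The polynomial $x^{t-1}Z_t=(Q_{t-1}-Q_t)/(x-1)^2$ is $O(\chi^t)$ on $\Gamma_1$, and hence inside it. It follows that $x^tG_t=Q_t+(x-1)x^tZ_t=1+O(\chi^t)$. So $|Z_t|\le C\chi^t|G_t|$ on $[1,1+h]$ for large $t$, and the spectral theorem gives the first bound. The second follows from (12) and
$$
u_{t+1}-w^*=Q_t(X)\,(u^{\rm prox}_{t+1}-w^*).
$$

**Part (ii).** Run a scheduled predictor on $f(w)=\frac\ell2\|w-w^*\|^2$, with $w^*\ne0$ and $\ell\in[\mu,L]$. Put $x=1+\eta\ell$. Then $u_{t+1}-w^*=p_t(x)(u_1-w^*)$ for a polynomial $p_t$ with $\deg p_t\le t$ and $p_t(1)=1$. Define $G_t$ and $Q_t$ from $p_t$ as above.

Suppose that the relative error is at most $\sigma_t\to0$ for all $x\in[1+h_0,1+h]$. By (2), $|G_t-p_t|\le h\sigma_t|G_t|$, so $|G_t-p_t|\le2h\sigma_t|p_t|$ for large $t$. Since $p_{t-1}-xp_t=(x-1)(G_t-p_t)$,
$$
|Q_{t-1}-Q_t|\le2h\sigma_t|Q_t| .
$$
Hence, for some fixed $T$, we have $|Q_t|=e^{o(t)}|Q_T|$ uniformly on $[1+h_0,1+h]$.

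By assumption, $1+h_0<(1+h)/4$. Choose $x_0$ strictly between these numbers with $Q_T(x_0)\ne0$. Now use the interval $[(1+h)/4,\,1+h]$, for which $R=3$ and $x_0=x(\zeta_0)$ with $1<\zeta_0<3$. The function $Q_t(x(\zeta))/\Psi(\zeta)^t$ is analytic in $|\zeta|>1$, including at $3$ and at $\infty$. The maximum principle gives $|Q_t(x_0)|\le|\Psi(\zeta_0)|^te^{o(t)}$. But
$$
|\Psi(\zeta_0)|=1-\frac{(\zeta_0-1)^3}{3\zeta_0-1}<1,
$$
which contradicts $|Q_t(x_0)|=e^{o(t)}$. $\blacksquare$

### D.2 Proof of Proposition 1

Fix $r\in(1/(1+h_0),1)$, and put $r'=(1+r)/2$ and $\Lambda=(L-\mu)/3$. Take $\sigma>0$ so small that $\sigma\le\varphi(r;h_0,h)$ and $r(1+\sigma h)\le r'(1-\sigma h)$. Suppose that a $1$-call predictor is $\sigma$-accurate on $\mathcal F_\infty$.

Lemma 2 gives a quadratic $f$ whose Hessian has spectrum in $[\mu+\Lambda,L-\Lambda]$ and on which $w_t\ne w^*$ for all $t$. For large $t$, equation (2) gives $\|w_t-u_{t+1}\|\le\sigma h\|w_t-w^*\|$. Together with Lemma 1, this yields $\|w_{t+1}-w^*\|\le r'\|w_t-w^*\|$. So, for large $t$, the ball around $w_t$ of radius $R=(1-r')\|w_t-w^*\|$ contains neither $w^*$ nor any earlier iterate.

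Let $\psi(w)=\psi_0(\|w\|^2)\langle v,w\rangle$, where $v$ is a unit vector and $\psi_0$ is a fixed smooth function supported in $(-1,1)$ with $\psi_0(0)=1$. Its Hessian is Lipschitz and is bounded by an absolute constant $K$. The two functions
$$
f_\pm(w)=f(w)\pm\frac{\Lambda R^2}K\,\psi\Big(\frac{w-w_t}R\Big)
$$
belong to $\mathcal F_\infty$ and have minimizer $w^*$. They produce the same first $t-1$ gradients, and hence the same $m_t$ and $w_t$. Their gradients at $w_t$ differ by $2\Lambda R/K$ in norm, and each has norm at most $L\|w_t-w^*\|$. Accuracy on both functions forces $\sigma\ge(1-r')\Lambda/(KL)$, which fails for small $\sigma$. $\blacksquare$

## E Discussion of iteration cost

Algorithm 1 uses $q$ gradients per round, including $g_t$. Its remaining work per block is a bounded number of inner products and linear combinations of $O(N+J)$ stored vectors. These bounds depend on the target accuracy and the parameters of the problem, but not on the dimension or the round.

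The list $\mathcal L$ comes from a compactness argument, and we give no explicit bound on its size or on the burn-in. The scheduled predictor of Theorem 2 stores all past gradients, and we do not bound its weights. Both constructions establish what is achievable in exact arithmetic. We make no claim about their practical performance.
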